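\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator{\Ima}{Im}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Two-Sided Stability of Multiparameter Persistence Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable topological summary changes little when its input changes little. In applications one would also like to know that the input has changed little whenever the summary has. Vipond showed that the multiparameter persistence landscape is $1$-Lipschitz with respect to the interleaving distance. In this paper we make that inequality two-sided on connected families of modules. If a module of pointwise dimension at most $r$ is deformed continuously and its landscape stays within $\delta$ of its initial value, then the module moves by at most $(4r+1)\delta$ in the interleaving distance. The bound holds at every scale and needs no finite presentation. The constant $4r+1$ is optimal for every $r$, every field and every number of parameters $n\geq 2$. We also show that the landscape determines the $p$-variation of a continuous path of modules of pointwise dimension at most $r$ up to a factor of order $r^{1-1/p}$, and that this order is optimal.
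\end{abstract}

\section{Introduction}

Persistent homology describes a data set through the homology of a filtered space built upon it. When the filtration has several parameters, the resulting persistence modules admit no complete discrete invariant \cite{CZ09}. Their natural metric is the interleaving distance $d_I$ \cite{Les15}, which is NP-hard to compute \cite{BBK20}. In practice one therefore compares summaries of modules, and it matters how much such a comparison says about the modules themselves.

The article \cite{Vip18} extends Bubenik's persistence landscape \cite{Bub15} to $n$ parameters. Write $d_\lambda$ for the supremum distance between uniform landscapes. The main theorem of that article is the stability inequality
\begin{equation}\label{eq:stab}
d_\lambda(M,N)\leq d_I(M,N),
\end{equation}
and its first concluding question asks when the left hand side is a good estimate for the right. Some hypothesis is needed, since modules which are far apart can have equal landscapes. Even for $n=1$ the ratio of the two distances is unbounded \cite[Proposition 6.1]{Bub20}.

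Several refinements of \eqref{eq:stab} are known. For finite single parameter diagrams, Ayhan and Needham identify $d_\lambda$ with the erosion distance, prove that it is locally equivalent to the bottleneck distance, and show that its intrinsic metric is the bottleneck distance \cite{AN25}. For arbitrary $n$, Fang, Mio and Needham identify $d_\lambda$ with the erosion distance restricted to cubes, and so extend \eqref{eq:stab} to all modules \cite[Theorem 4.17, Corollary 4.22]{FMN26}. The closest multiparameter converse that we know is Vipond's local equivalence theorem \cite[Theorem 4.1]{Vip20}, which was inspired by work on Reeb graphs \cite{CO17}. It concerns the matching distance $d_0$, which satisfies $d_\lambda\leq d_0\leq d_I$ \cite{Bub15,Lan14}. It states that $d_I(M,N)\leq 34\,d_0(M,N)$ for finitely presented modules, provided that $N$ is already known to lie in a small interleaving ball about $M$, whose radius depends on $M$. A comparison of the induced path metrics, with the same factor, is deduced there. These converse results are local, or else charge a deformation for its entire length. They do not bound how far a module can drift while its landscape fluctuates for a long time in a narrow band.

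In this article we determine how far it can drift. Let $M$ have pointwise dimension at most $r$, and let $\mathcal{C}$ be any family of modules which contains $M$ and is connected in the interleaving topology. We prove that
\begin{equation}\label{eq:main}
\sup_{N\in\mathcal{C}}d_\lambda(M,N)\ \leq\ \sup_{N\in\mathcal{C}}d_I(M,N)\ \leq\ (4r+1)\sup_{N\in\mathcal{C}}d_\lambda(M,N),
\end{equation}
and that the constant $4r+1$ is attained whenever $n\geq2$. There is no smallness assumption, the constant is independent of $n$, and no finiteness is required of the other members of $\mathcal{C}$. For instance, $\mathcal{C}$ may arise from any uniformly continuous deformation of a filtering function. The full statement, Theorem \ref{thm:main}, also covers discrete deformations, and it covers modules of unbounded dimension at the cost of a term measuring the $(r+1)^{\text{st}}$ landscape. Connectedness cannot be traded for proximity: local equivalence already fails at a module of pointwise dimension two (Example \ref{ex:local}).

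We then interpolate between the radius of a deformation and its length. For a continuous path of modules of pointwise dimension at most $r$, where $r\geq1$, the $p$-variations in the two distances satisfy
\begin{equation}\label{eq:var}
V_p^\lambda\ \leq\ V_p^I\ \leq\ 13\,r^{1-1/p}\,V_p^\lambda\qquad(1\leq p<\infty).
\end{equation}
The power of $r$ is optimal for every $p$. At the endpoint $p=1$ the two sides are equal, even without a bound on dimension, provided the higher landscapes tend to zero.

Our method is to find pairs of grades near which the rank invariant of $M$ is constant. The image of the corresponding internal map keeps its dimension throughout the deformation, and so can be carried along it, much as a spectral subspace can be carried along a family of operators while a gap stays open \cite{Kat66}. The main work is to assemble these pointwise identifications into an interleaving.

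\subsection{Outline of Content}

Section \ref{Theory} fixes our conventions for modules and interleavings. In Section \ref{Landscapes} we recall the landscape and construct the transport maps. Section \ref{Stability} contains the proof of \eqref{eq:main} and its consequences, and Section \ref{Paths} the proof of \eqref{eq:var}. In Section \ref{Examples} we give the examples which establish optimality.

\section{Multiparameter Persistence Theory}\label{Theory}

Fix a field $\mathbb{F}$ and an integer $n\geq1$, and order $\R^n$ coordinate-wise. For $\bx\in\R^n$ and $t\in\R$ we abbreviate $\bx+t(1,\dots,1)$ to $\bx+t$.

\begin{defn}(Persistence Module)
A module is a functor $M$ from $(\R^n,\leq)$ to $\mathbb{F}$-vector spaces. We write $M_\bx$ for its spaces, $M(\bx\leq\by)$ for its internal maps, and $\beta_M(\bx,\by)\in\{0,1,\dots,\infty\}$ for the rank of $M(\bx\leq\by)$. The pointwise dimension of $M$ is $\sup_\bx\dim M_\bx$.
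\end{defn}

\begin{defn}(Interleaving Distance)
An $\varepsilon$-interleaving between $M$ and $N$ consists of maps $f_\bx:M_\bx\to N_{\bx+\varepsilon}$ and $g_\bx:N_\bx\to M_{\bx+\varepsilon}$, natural in $\bx$, such that
$$g_{\bx+\varepsilon}f_\bx=M(\bx\leq\bx+2\varepsilon),\qquad f_{\bx+\varepsilon}g_\bx=N(\bx\leq\bx+2\varepsilon).$$
The distance $d_I(M,N)\in[0,\infty]$ is the infimum of those $\varepsilon\geq0$ for which one exists.
\end{defn}

The words \emph{connected} and \emph{continuous}, applied to families of modules, shall always refer to the topology of $d_I$.

\begin{defn}($\varepsilon$-Chain)
For $\varepsilon>0$, an $\varepsilon$-chain from $M$ to $N$ is a finite sequence $M=N_0,\dots,N_m=N$ in which consecutive modules are $\varepsilon$-interleaved.
\end{defn}

Any two members of a connected family are joined by an $\varepsilon$-chain in that family, for every $\varepsilon>0$. Indeed, the members reachable from a given one form an open and closed subset.

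\section{Persistence Landscapes and Transport}\label{Landscapes}

In this section we translate closeness of landscapes into rank inequalities, and use these to identify persistent images along a chain.

\subsection{Multiparameter Persistence Landscapes}

\begin{defn}(Persistence Landscape) \cite{Vip18}
For an integer $k\geq1$ and $\bx\in\R^n$ let
$$\lambda_M(k,\bx)=\sup\{h\geq0:\beta_M(\bx-h,\bx+h)\geq k\}\in[0,\infty],$$
where $\sup\emptyset=0$. The landscape distance is $d_\lambda(M,N)=\sup_{k,\bx}|\lambda_M(k,\bx)-\lambda_N(k,\bx)|$, with the convention $|\infty-\infty|=0$.
\end{defn}

This is the uniform $\infty$-landscape of \cite{Vip18}. Inequality \eqref{eq:stab} holds for all modules, because an $\varepsilon$-interleaving factors $M(\bx-\varepsilon\leq\by+\varepsilon)$ through $N(\bx\leq\by)$.

\begin{defn}(Landscape Tail)
For an integer $r\geq0$ let $\eta_r(M)=\sup_\bx\lambda_M(r+1,\bx)$.
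\end{defn}

The tail is non-increasing in $r$ and satisfies $\eta_r(N)\leq\eta_r(M)+d_\lambda(M,N)$. It vanishes if $M$ has pointwise dimension at most $r$.

\begin{defn}(Window)
A window of length $t\geq0$ is a pair $w=(\bu,\bv)$ with $\bv=\bu+t$. We write $w+s=(\bu+s,\bv+s)$. We write $w\leq w'=(\bu',\bv')$ if $\bu\leq\bu'$ and $\bv\leq\bv'$.
\end{defn}

The first part of the next lemma is one half of the identification of landscape and erosion distances \cite{AN25,FMN26}.

\begin{lem}\label{lem:rank}
Let $(\bu,\bv)$ be a window of length $t$.
\begin{enumerate}
\item If $d_\lambda(M,N)<\delta$ then $\beta_N(\bu-\delta,\bv+\delta)\leq\beta_M(\bu,\bv)$.
\item If $t>2\eta_r(M)$ then $\beta_M(\bu,\bv)\leq r$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bz=\bu+t/2$. If $\beta_N(\bu-\delta,\bv+\delta)\geq k\geq 1$ then $\lambda_N(k,\bz)\geq t/2+\delta$. Hence $\lambda_M(k,\bz)>t/2$, and so $\beta_M(\bu,\bv)\geq k$. For the second part, $\beta_M(\bu,\bv)>r$ would give $\lambda_M(r+1,\bz)\geq t/2>\eta_r(M)$.
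\end{proof}

\subsection{Flat Windows}

For a window $w=(\bu,\bv)$ let $E_M(w)=\Ima M(\bu\leq\bv)\subseteq M_\bv$. If $w\leq w'$ then $M(\bv\leq\bv')$ restricts to a map $E_M(w\leq w'):E_M(w)\to E_M(w')$, of rank $\beta_M(\bu,\bv')$. Thus $E_M$ is a functor on the poset of windows.

\begin{defn}(Flat Window)
Let $\theta>0$. The window $(\bu,\bv)$ is $\theta$-flat for $M$ if $\bu+\theta\leq\bv-\theta$ and
$$\beta_M(\bu-\theta,\bv+\theta)=\beta_M(\bu+\theta,\bv-\theta)<\infty.$$
\end{defn}

\begin{Remark}\label{rem:flat}
If $(\bu,\bv)$ is $\theta$-flat then $\beta_M(\bu+s,\bv+s')$ has the same finite value for all $s,s'\in[-\theta,\theta]$. Consequently $E_M$ sends every relation between windows of the form $(\bu+s,\bv+s')$ to an isomorphism.
\end{Remark}

We shall find flat windows by choosing their two ends independently.

\begin{lem}\label{lem:criterion}
Let $(\bu,\bv)$ be a window, and let $\bz,\bz'$ both lie between $\bu+\theta$ and $\bv-\theta$. Suppose that $\beta_M(\bu+\theta,\bv-\theta)<\infty$ and
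$$\Ima M(\bu-\theta\leq\bz')=\Ima M(\bu+\theta\leq\bz'),\qquad \ker M(\bz\leq\bv-\theta)=\ker M(\bz\leq\bv+\theta).$$
Then $(\bu,\bv)$ is $\theta$-flat for $M$.
\end{lem}

\begin{proof}
Pushing the images forward to $\bv-\theta$ gives $\beta_M(\bu+\theta,\bv-\theta)=\beta_M(\bu-\theta,\bv-\theta)$. Pulling the kernels back to $\bu-\theta$ gives $\beta_M(\bu-\theta,\bv-\theta)=\beta_M(\bu-\theta,\bv+\theta)$.
\end{proof}

Composing the interleavings in an $\varepsilon$-chain with $m$ steps shifts grades by $m\varepsilon$. On a flat window the shift can be undone after each step, so that nothing accumulates.

\begin{prop}(Transport)\label{prop:transport}
Let $M=N_0,\dots,N_m=N$ be an $\varepsilon$-chain with $d_\lambda(M,N_i)<\theta-\varepsilon$ for all $i$. Then there are isomorphisms $T_w:E_M(w)\to E_N(w)$, one for each window $w$ which is $\theta$-flat for $M$, such that for any two such windows $w\leq w'$,
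$$T_{w'}\,E_M(w\leq w')=E_N(w\leq w')\,T_w.$$
\end{prop}

\begin{proof}
Let $w=(\bu,\bv)$ be $\theta$-flat for $M$. Two applications of Lemma \ref{lem:rank} with $\delta=\theta-\varepsilon$ give
$$\beta_{N_i}(\bu+\varepsilon,\bv-\varepsilon)\leq\beta_M(\bu+\theta,\bv-\theta)=\beta_M(\bu-\theta,\bv+\theta)\leq\beta_{N_i}(\bu-\varepsilon,\bv+\varepsilon).$$
The last term is at most the first, so $w$ is $\varepsilon$-flat for every $N_i$.

Fix an $\varepsilon$-interleaving $(f,g)$ between consecutive modules $X=N_i$ and $Y=N_{i+1}$. It restricts to maps $f_w:E_X(w)\to E_Y(w+\varepsilon)$ and $g_w:E_Y(w)\to E_X(w+\varepsilon)$, natural on all windows. For $w$ as above, Remark \ref{rem:flat} allows us to define
$$t_w=E_Y(w\leq w+\varepsilon)^{-1}f_w:E_X(w)\to E_Y(w),$$
and these maps are natural in $w$. We have $t_wE_X(w-\varepsilon\leq w)=f_{w-\varepsilon}$ and $g_wf_{w-\varepsilon}=E_X(w-\varepsilon\leq w+\varepsilon)$. Both of the maps $E_X(\cdot)$ here are isomorphisms, so $t_w$ is injective. By symmetry $E_Y(w)$ also injects into $E_X(w)$. These spaces are finite dimensional, so $t_w$ is an isomorphism. Let $T_w$ be the composite of the $t_w$ along the chain.
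\end{proof}

\section{Stability and its Converse}\label{Stability}

We now prove the main theorem, and then draw its consequences for connected families, pairs of modules and sublevel set filtrations.

\subsection{Converse Stability}

\begin{thm}(Converse Landscape Stability)\label{thm:main}
Let $M=N_0,\dots,N_m=N$ be an $\varepsilon$-chain of modules with $d_\lambda(M,N_i)\leq\delta$ for all $i$. Then for every integer $r\geq0$,
$$d_I(M,N)\leq(4r+1)(\delta+\varepsilon)+2\eta_r(M).$$
\end{thm}

\begin{proof}
We may assume that the right hand side is finite. Fix $\theta>\delta+\varepsilon$, $\ell>2\eta_r(M)$ and $\kappa>0$, and put
$$\sigma=2\theta+\kappa,\qquad P=r\sigma,\qquad Q=P+\kappa+\ell,\qquad D=P+Q+\theta.$$
Since $D=(4r+1)\theta+(2r+1)\kappa+\ell$, it suffices to construct a $D$-interleaving. In this proof \emph{flat} means $\theta$-flat for $M$, and $T$ is the transport of Proposition \ref{prop:transport}.

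\medskip\noindent\emph{Step 1: Choosing windows.} For $\bx\in\R^n$ define
\begin{align*}
A(\bx)&=\{a\in[0,P]:\Ima M(\bx+a-2\theta\leq\bx+Q)=\Ima M(\bx+a\leq\bx+Q)\},\\
B(\bx)&=\{b\in[Q,Q+P]:\ker M(\bx+P\leq\bx+b)=\ker M(\bx+P\leq\bx+b+2\theta)\}.
\end{align*}
For every $(a,b)\in A(\bx)\times B(\bx)$ the window
$$w_\bx(a,b)=(\bx+a-\theta,\ \bx+b+\theta)$$
is flat. This follows from Lemma \ref{lem:criterion} with $\bz=\bx+P$ and $\bz'=\bx+Q$, the rank being finite because $b-a\geq\ell$.

We claim that for each $\bx$ there is a single pair $(a,b)$ which lies in $A(\by)\times B(\by)$ for all $\by$ with $\bx\leq\by\leq\bx+\kappa$. By Lemma \ref{lem:rank} we have $\beta_M(\bx+P+\kappa,\bx+Q)\leq r$. Hence the $r+2$ nested subspaces
$$U_j=\Ima M(\bx+j\sigma+\kappa\leq\bx+Q),\qquad j=-1,\dots,r,$$
have dimension at most $r$, and $U_{j-1}=U_j$ for some $j\in\{0,\dots,r\}$. Take $a=j\sigma$. Then $M_{\bx+a-2\theta}$ and $M_{\bx+a+\kappa}$ have the same image in $M_{\bx+Q}$, and therefore in $M_{\by+Q}$. Since
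$$\bx+a-2\theta\leq\by+a-2\theta\leq\by+a\leq\bx+a+\kappa,$$
we get $a\in A(\by)$. Similarly the $r+2$ nested subspaces
$$Z_j=\ker M(\bx+P+\kappa\leq\bx+Q+j\sigma),\qquad j=0,\dots,r+1,$$
have codimension at most $r$, so $Z_j=Z_{j+1}$ for some $j\in\{0,\dots,r\}$. Take $b=Q+j\sigma$. As $\by+P\leq\bx+P+\kappa$, the maps from $M_{\by+P}$ to $M_{\bx+b}$ and to $M_{\bx+b+\sigma}$ have the same kernel. Since
$$\bx+b\leq\by+b\leq\by+b+2\theta\leq\bx+b+\sigma,$$
we get $b\in B(\by)$. This proves the claim.

\medskip\noindent\emph{Step 2: The maps attached to a flat window.} Let $w=(\bu,\bv)$ be flat. By Remark \ref{rem:flat} we may define three maps:
\begin{itemize}
\item $\pi_w:M_{\bu+\theta}\to E_M(w)$ is $M(\bu+\theta\leq\bv)$, whose image is $E_M(w)$;
\item $\iota_w:E_M(w)\to M_{\bv-\theta}$ is the inverse of $E_M(\bu,\bv-\theta)\to E_M(w)$, followed by inclusion;
\item $\rho_w:N_\bu\to E_N(w)$ is $N(\bu\leq\bv)$.
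\end{itemize}
They are natural on the poset of flat windows. The map $M(\bv-\theta\leq\bv)\iota_w$ is the inclusion of $E_M(w)$. Also $\iota_w\pi_w=M(\bu+\theta\leq\bv-\theta)$, because this internal map has image $E_M(\bu,\bv-\theta)$. Set
$$\varphi_w=T_w\pi_w:M_{\bu+\theta}\to N_\bv,\qquad \psi_w=\iota_wT_w^{-1}\rho_w:N_\bu\to M_{\bv-\theta}.$$
These are again natural in $w$. If $w'=(\bu',\bv')$ is also flat, then
\begin{align}
\psi_{w'}\,N(\bv\leq\bu')\,\varphi_w&=M(\bu+\theta\leq\bv'-\theta)&&\text{whenever }\bv\leq\bu',\label{eq:comp1}\\
\varphi_{w'}\,M(\bv-\theta\leq\bu'+\theta)\,\psi_w&=N(\bu\leq\bv')&&\text{whenever }\bv-\theta\leq\bu'+\theta.\label{eq:comp2}
\end{align}
Indeed, either hypothesis implies $w\leq w'$. The left side of \eqref{eq:comp1} is
$$\iota_{w'}T_{w'}^{-1}E_N(w\leq w')T_w\pi_w=\iota_{w'}E_M(w\leq w')\pi_w=\iota_{w'}\pi_{w'}M(\bu+\theta\leq\bu'+\theta),$$
which is the right side. For \eqref{eq:comp2}, observe that $\pi_{w'}M(\bv-\theta\leq\bu'+\theta)\iota_w=E_M(w\leq w')$. The left side is therefore $T_{w'}E_M(w\leq w')T_w^{-1}\rho_w=E_N(w\leq w')\rho_w$, as required.

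\medskip\noindent\emph{Step 3: The interleaving.} Given $\bx$, choose $(a,b)\in A(\bx)\times B(\bx)$, write $w=(\bu,\bv)=w_\bx(a,b)$, and define
\begin{align*}
F_\bx&=N(\bv\leq\bx+D)\,\varphi_w\,M(\bx\leq\bu+\theta)&&:M_\bx\to N_{\bx+D},\\
G_{\bx-\theta}&=M(\bv-\theta\leq\bx-\theta+D)\,\psi_w\,N(\bx-\theta\leq\bu)&&:N_{\bx-\theta}\to M_{\bx-\theta+D}.
\end{align*}
The required inequalities between grades hold because $a\geq0$ and $b\leq P+Q$.

By naturality of $\varphi$ and $\psi$, comparable choices of $(a,b)$ give the same maps. The choices form a product of two totally ordered sets, so any two have a common upper bound, namely their coordinate-wise maximum. Hence $F$ and $G$ do not depend on the choices.

If $\bx\leq\by\leq\bx+\kappa$, then by Step 1 we may use the same pair $(a,b)$ at $\bx$ and $\by$. Since $w_\bx(a,b)\leq w_\by(a,b)$, the corresponding naturality squares for $F$ and $G$ commute. Every relation $\bx\leq\by$ is a finite composite of such relations, so $F$ and $G$ are natural.

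Finally, the windows $w$ and $w'$ used for $F_\bx$ and $G_{\bx+D}$ satisfy $\bv\leq\bx+D\leq\bu'$. Thus \eqref{eq:comp1} gives $G_{\bx+D}F_\bx=M(\bx\leq\bx+2D)$. Those used for $G_\bx$ and $F_{\bx+D}$ satisfy $\bv-\theta\leq\bx+D\leq\bu'+\theta$. Thus \eqref{eq:comp2} gives $F_{\bx+D}G_\bx=N(\bx\leq\bx+2D)$.
\end{proof}

\subsection{Consequences}

\begin{cor}(Two-Sided Landscape Stability)\label{cor:two}
Let $\mathcal{C}$ be a connected family of modules, let $M\in\mathcal{C}$, and put $\delta=\sup_{N\in\mathcal{C}}d_\lambda(M,N)$. Then
$$\delta\ \leq\ \sup_{N\in\mathcal{C}}d_I(M,N)\ \leq\ \inf_{r\geq0}\big((4r+1)\delta+2\eta_r(M)\big).$$
In particular \eqref{eq:main} holds whenever $M$ has pointwise dimension at most $r$.
\end{cor}

\begin{proof}
The first inequality is \eqref{eq:stab}. For the second, apply Theorem \ref{thm:main} to $\varepsilon$-chains in $\mathcal{C}$ and let $\varepsilon\to0$.
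\end{proof}

It follows that if $\eta_r(M)\to0$, then a continuous deformation of $M$ with constant landscape stays at interleaving distance zero from $M$. The corollary also remains true with $d_\lambda$ replaced by any distance between $d_\lambda$ and $d_I$, such as the erosion or matching distance.

We may also state the result for an arbitrary pair of modules.

\begin{cor}(Minimax Estimate)\label{cor:minimax}
Let $H(M,N)$ be the infimum of $\sup_td_\lambda(M,M_t)$ over all continuous paths $(M_t)$ from $M$ to $N$, with $\inf\emptyset=\infty$. If $M$ has pointwise dimension at most $r$, then for every module $N$,
$$d_\lambda(M,N)\leq H(M,N)\leq d_I(M,N)\leq(4r+1)H(M,N).$$
\end{cor}

\begin{proof}
The first inequality is immediate and the last follows from Corollary \ref{cor:two}. For the middle one we use the interpolation argument of \cite{BdSN17}. Order $\R^n\times[0,\varepsilon]$ by declaring $(\bx,s)\leq(\by,t)$ if $\bx+|s-t|\leq\by$. An $\varepsilon$-interleaving between $M$ and $N$ is a functor on the full subposet $\R^n\times\{0,\varepsilon\}$. The slices $M_t$ of its left Kan extension satisfy $M_0\cong M$, $M_\varepsilon\cong N$ and $d_I(M_s,M_t)\leq|s-t|$. Hence $H(M,N)\leq\varepsilon$ by \eqref{eq:stab}.
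\end{proof}

The tail term lets us treat sublevel set modules, which may have unbounded dimension.

\begin{cor}(Sublevel Set Converse Stability)\label{cor:sublevel}
Let $X$ be a finite simplicial complex of dimension $d$ in a Euclidean space, let $f:X\to\R^n$ be continuous, and let $M_\bx=H_i(\{f\leq\bx\};\mathbb{F})$. Then $\eta_r(M)\to0$ as $r\to\infty$. If $f$ is Lipschitz, there is a constant $C$, depending only on $X$ and the Lipschitz constant, with the following property. For $0<\delta\leq1$, every connected family which contains $M$ and lies within landscape distance $\delta$ of $M$ lies within interleaving distance $C\delta^{1/(d+1)}$ of $M$.
\end{cor}

\begin{proof}
Suppose that $X$ has a subdivision with $r$ simplices, on each of which every coordinate of $f$ varies by at most $h$. The closed simplices meeting $\{f\leq\bx\}$ generate a subcomplex lying between $\{f\leq\bx\}$ and $\{f\leq\bx+h\}$. Hence $\beta_M(\bx,\bx+h)\leq r$ for all $\bx$, and so $\eta_r(M)\leq h/2$. Uniform continuity gives the first claim. For Lipschitz $f$, the $j$-fold edgewise subdivision \cite{EG00} has $r=O(j^d)$ and $h=O(1/j)$. Take $j=\lceil\delta^{-1/(d+1)}\rceil$ and apply Corollary \ref{cor:two}.
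\end{proof}

\section{Paths of Multiparameter Landscapes}\label{Paths}

When a landscape travels a long way, Corollary \ref{cor:two} multiplies its whole displacement by $4r+1$. In this section we let the windows move with the deformation. The dimension then enters only through its product with the scale $\delta$ at which the path is sampled.

\subsection{Moving Windows}

Given an integer $r\geq0$ and $\theta,\ell,S,\tau>0$, put
\begin{equation}\label{eq:constants}
K=2r\theta,\qquad\Lambda=K+2\theta+2\tau+\ell.
\end{equation}

\begin{lem}\label{lem:route}
Let $X_0,\dots,X_{m-1}$ be modules with $2\eta_r(X_j)<\ell$ for all $j$ and $\sum_{j=1}^{m-1}d_\lambda(X_{j-1},X_j)<S$. There are numbers $c_j\in[0,S+KS/\tau]$ with the following property. For every $\bx\in\R^n$ there are windows $w_0\leq\dots\leq w_{m-1}$ such that $w_j$ is $\theta$-flat for $X_j$ and
\begin{equation}\label{eq:tube}
(\bx,\bx+\Lambda)+c_j\ \leq\ w_j\ \leq\ (\bx,\bx+\Lambda)+c_j+K.
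\end{equation}
\end{lem}

\begin{proof}
Choose $0=s_0<\dots<s_{m-1}\leq S$ with $s_j-s_{j-1}>d_\lambda(X_{j-1},X_j)$, and set
$$q_j=\lfloor s_j/\tau\rfloor,\qquad c_j=s_j+Kq_j,\qquad z_j=c_j+K+2\theta+2\big((q_j+1)\tau-s_j\big).$$
Then
\begin{equation}\label{eq:pivot}
c_j+2\theta(r+1)\leq z_j\leq z_j+\ell\leq c_j+\Lambda.
\end{equation}
Fix $\bx$ and write $\beta_j(a,b)=\beta_{X_j}(\bx-\theta+a,\bx-\theta+b)$. For $k=0,\dots,r+1$ define
$$\Phi_j(k)=\beta_j(c_j+2\theta k,\ z_j+\ell),\qquad\Psi_j(k)=r-\beta_j(z_j,\ c_j+\Lambda+2\theta k).$$
Both functions are non-decreasing in $k$. By \eqref{eq:pivot} all the windows involved have length at least $\ell$, so both take values in $\{0,\dots,r\}$.

Let $k_j\in\{0,\dots,r\}$ be the least $k$ with $\Phi_j(k+1)\leq k$. Minimality gives $\Phi_j(k_j)\geq k_j$, and hence $\Phi_j(k_j)=\Phi_j(k_j+1)$. Define $l_j$ from $\Psi_j$ in the same way, and put
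$$w_j=(\bx+c_j+2\theta k_j,\ \bx+c_j+\Lambda+2\theta l_j).$$
This window satisfies \eqref{eq:tube}. The equalities $\Phi_j(k_j)=\Phi_j(k_j+1)$ and $\Psi_j(l_j)=\Psi_j(l_j+1)$ concern finite ranks, so they give the equalities of images and kernels in Lemma \ref{lem:criterion}, with $\bz=\bx-\theta+z_j$ and $\bz'=\bz+\ell$. The other hypotheses of that lemma follow from \eqref{eq:pivot}. Thus $w_j$ is $\theta$-flat for $X_j$.

It remains to show that $w_{j-1}\leq w_j$. If $q_j>q_{j-1}$ then $c_j\geq c_{j-1}+K$, and this follows from \eqref{eq:tube}. If $q_j=q_{j-1}$, put $h=s_j-s_{j-1}$, so that $c_j=c_{j-1}+h$ and $z_j=z_{j-1}-h$. On passing from $j-1$ to $j$, the windows defining $\Phi$ shrink by $h$ at each end, and those defining $\Psi$ grow by $h$ at each end. Lemma \ref{lem:rank} gives $\Phi_{j-1}\leq\Phi_j$ and $\Psi_{j-1}\leq\Psi_j$. Hence $k_{j-1}\leq k_j$ and $l_{j-1}\leq l_j$.
\end{proof}

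\begin{thm}(Converse Stability for Sampled Paths)\label{thm:path}
Let $M_0,\dots,M_m$ be modules. For each $j<m$, suppose that $\eta_r(M_j)\leq\eta$, and that $M_j$ and $M_{j+1}$ belong to a connected family lying within landscape distance $\delta$ of $M_j$. Put $L=\sum_{j=1}^md_\lambda(M_{j-1},M_j)$. Then
$$d_I(M_0,M_m)\leq L+4\sqrt{r\delta L}+(6r+2)\delta+2\eta.$$
\end{thm}

\begin{proof}
Fix $\theta>\delta$, $\ell>2\eta$, $S>L$ and $\tau>0$. With the notation \eqref{eq:constants}, let
$$D=S+KS/\tau+\Lambda+2K=S+(2r\theta S/\tau+2\tau)+(6r+2)\theta+\ell.$$
The infimum over $\tau$ of $2r\theta S/\tau+2\tau$ is $4\sqrt{r\theta S}$, so it suffices to construct a $D$-interleaving. Applying Proposition \ref{prop:transport} to chains with $\varepsilon<\theta-\delta$, fix natural isomorphisms $T^j_w:E_{M_j}(w)\to E_{M_{j+1}}(w)$ on the windows which are $\theta$-flat for $M_j$.

Call a sequence of windows $W=(w_0,\dots,w_{m-1})$, with $w_j$ $\theta$-flat for $M_j$, a \emph{forward route} if it is non-decreasing and a \emph{backward route} if it is non-increasing. A forward route defines a map
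$$E_{M_0}(w_0)\xrightarrow{T^0}E_{M_1}(w_0)\to E_{M_1}(w_1)\xrightarrow{T^1}\cdots\xrightarrow{T^{m-1}}E_{M_m}(w_{m-1}).$$
If the ends of all its windows lie between $\bx$ and $\by$, then composing with internal maps gives a map $(M_0)_\bx\to(M_m)_\by$. By naturality of the $T^j$, two such routes which are termwise comparable, $W\leq W'$, give the same map. In the same way a backward route defines, through the inverses of the $T^j$, a map $E_{M_m}(w_{m-1})\to E_{M_0}(w_0)$. This induces maps $(M_m)_\bx\to(M_0)_\by$ with the same property.

For each $\bx$ fix a forward route $W(\bx)$ given by Lemma \ref{lem:route} for $M_0,\dots,M_{m-1}$. It lies between $\bx$ and $\bx+D-K$, and so defines $F_\bx:(M_0)_\bx\to(M_m)_{\bx+D}$. Suppose $\bx\leq\by$. By \eqref{eq:tube} the route $W(\by+K)$ dominates both $W(\bx)$ and $W(\by)$ termwise, and all three lie between $\bx$ and $\by+D$. They therefore give the same map $(M_0)_\bx\to(M_m)_{\by+D}$, which is to say that $F$ is natural. Applying Lemma \ref{lem:route} to $M_{m-1},\dots,M_0$ gives backward routes, and likewise natural maps $G_\bx:(M_m)_\bx\to(M_0)_{\bx+D}$.

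Let $(w_j)$ and $(w_j')$ be the routes defining $F_\bx$ and $G_{\bx+D}$. The first lies below $\bx+D$ and the second above it, so $w_j\leq w_j'$ for every $j$. By naturality,
$$(T^j_{w_j'})^{-1}E_{M_{j+1}}(w_j\leq w_j')\,T^j_{w_j}=E_{M_j}(w_j\leq w_j').$$
Using this for $j=m-1,\dots,0$ in turn cancels every transport map in $G_{\bx+D}F_\bx$, and leaves $M_0(\bx\leq\bx+2D)$. In $F_{\bx+D}G_\bx$ the backward route lies below the forward route. The same cancellation, now for $j=0,\dots,m-1$, leaves $M_m(\bx\leq\bx+2D)$.
\end{proof}

\subsection{Variation of a Path}

\begin{defn}($p$-Variation)
For a path $(M_t)_{t\in[0,1]}$ and $1\leq p<\infty$ let
$$V_p^I=\sup\Big(\sum_jd_I(M_{t_{j-1}},M_{t_j})^p\Big)^{1/p},$$
the supremum being over all finite partitions of $[0,1]$. Define $V_p^\lambda$ in the same way using $d_\lambda$.
\end{defn}

\begin{cor}(Two-Sided Stability of Variation)\label{cor:var}
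Let $(M_t)$ be a continuous path of modules.
\begin{enumerate}
\item If $r\geq1$ and $\eta_r(M_t)=0$ for all $t$, then $V_p^\lambda\leq V_p^I\leq13\,r^{1-1/p}V_p^\lambda$ for all $1\leq p<\infty$.
\item If $\lim_{r\to\infty}\eta_r(M_t)=0$ for each $t$, then $V_1^\lambda=V_1^I$.
\end{enumerate}
\end{cor}

\begin{proof}
Inequality \eqref{eq:stab} gives $V_p^\lambda\leq V_p^I$. For the upper bounds we may assume that $V_p^\lambda$ is finite. Since $(V_p^\lambda)^p$ is superadditive over subintervals, it is enough to prove each bound with $d_I(M_0,M_1)$ in place of $V_p^I$, and then apply it to the pieces of a partition.

For the first part take $\delta>r^{-1/p}V_p^\lambda$. Starting from $t_0=0$, let $t_{j+1}$ be the first time after $t_j$ at which the landscape distance from $M_{t_j}$ equals $\delta$, or $1$ if there is no such time. Fewer than $r$ steps can have size $\delta$, so we reach $1$ in at most $r$ steps. Theorem \ref{thm:path} applies with $L\leq r\delta$ and $\eta=0$, and gives $d_I(M_0,M_1)\leq(11r+2)\delta\leq13r\delta$. Now let $\delta$ decrease to $r^{-1/p}V_p^\lambda$.

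For the second part fix $\eta>0$. The open sets $\{t:\eta_r(M_t)<\eta\}$ increase with $r$ and cover $[0,1]$, so one of them is the whole interval. Fix that $r$. By uniform continuity, for any $\delta>0$ a fine enough partition satisfies the hypotheses of Theorem \ref{thm:path}, with $L\leq V_1^\lambda$. Letting $\delta\to0$ and then $\eta\to0$ gives $d_I(M_0,M_1)\leq V_1^\lambda$.
\end{proof}

Neither part assumes that $V_p^I$ is finite. For example, take $p=1/\alpha$ in the first part, where $0<\alpha\leq1$. If the path of landscapes is $\alpha$-H\"older with constant $C$, it follows that the path of modules is $\alpha$-H\"older with constant $13r^{1-\alpha}C$. By Corollary \ref{cor:sublevel}, the second part covers sublevel set modules of arbitrary continuous functions on finite complexes. For finite single parameter diagrams, the corresponding equality of intrinsic metrics is \cite[Theorem 4.7]{AN25}.

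\section{Examples and Optimality}\label{Examples}

\subsection{The Optimal Constant}

Our example hides a change in one summand behind a stack of evenly spaced summands. Evenly spaced bars are also used in \cite[Proposition 6.1]{Bub20} to separate the landscape and bottleneck distances.

\begin{prop}(Optimality)\label{prop:sharp}
Let $n\geq2$ and $r\geq1$. Over any field there is a module $M$ of pointwise dimension $r$, and a continuous path from $M$ to a module $N$ which stays within landscape distance $1$ of $M$, such that $d_I(M,N)=4r+1$.
\end{prop}

\begin{proof}
It suffices to treat $n=2$. Indeed, precomposition with the projection $\R^n\to\R^2$ preserves $d_\lambda$ and pointwise dimension. It also preserves $d_I$, since interleavings pull back along the projection and restrict along $(x_1,x_2)\mapsto(x_1,x_2,\dots,x_2)$.

We write $[\xi,s]$ for the point $(s+\xi,s-\xi)$ and call $s$ its height. Then $[\xi,s]+t=[\xi,s+t]$, and $[\xi,s]\leq[\xi',s']$ if and only if $s'-s\geq|\xi'-\xi|$. For $1$-Lipschitz functions $\alpha,\omega:\R\to\R$, the set $\{\alpha(\xi)\leq s<\omega(\xi)\}$ is the intersection of an upset and a downset. Let $\langle\alpha,\omega\rangle$ be the module equal to $\mathbb{F}$ on this set, with identity maps inside it, and zero elsewhere. Its first landscape is $\min(s-\alpha(\xi),\omega(\xi)-s)_+$, where $a_+=\max(a,0)$. Ranks are additive, so the $k^{\text{th}}$ landscape of a finite sum of such modules is the $k^{\text{th}}$ largest of these values. Changing $\alpha$ and $\omega$ uniformly by at most $\varepsilon$ gives an $\varepsilon$-interleaved module, the interleaving maps being the identity wherever source and target are non-zero.

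Let $\alpha_t(\xi)=\min(\xi,t)-2r$, and for $0\leq t\leq4r+1$ define
$$M=\langle\alpha_0,2r\rangle\oplus\bigoplus_{i=0}^{r-1}\langle-2i,2i\rangle,\qquad N_t=\langle\alpha_t,2r+1\rangle\oplus\bigoplus_{i=0}^{r-1}\langle-2i-1,2i+1\rangle.$$
The summand $\langle0,0\rangle$ is zero, so $M$ has pointwise dimension $r$. Interpolating the boundary functions linearly gives a continuous path from $M$ to $N_0$ within interleaving distance $1$ of $M$. We follow it by the continuous path $(N_t)$, ending at $N=N_{4r+1}$.

\medskip\noindent\emph{The landscapes stay close.} At points with $\xi\leq0$ the landscapes of $N_t$ and $N_0$ agree, so they are within $1$ of that of $M$. Now let $\xi\geq0$, and put $\mu_k=(2(r-k)+1-|s|)_+$ for $k\geq0$. The last $r$ summands of $N_t$ contribute the values $\mu_1,\dots,\mu_r$, and the first contributes a value in $[0,\mu_0]$. Hence for all $k\geq1$,
$$\mu_k\leq\lambda_{N_t}(k,[\xi,s])\leq\mu_{k-1}.$$
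Both bounds are within $1$ of $\lambda_M(k,[\xi,s])=(2(r-k)+2-|s|)_+$. Thus $d_\lambda(M,N_t)\leq1$.

\medskip\noindent\emph{The modules move far apart.} Suppose that $M$ and $N$ are $D$-interleaved with $D<4r+1$. Let $I$ and $J$ be their first summands, and let $f_\bx:I_\bx\to J_{\bx+D}$ be the corresponding component of the interleaving. Put $\bx_0=[-2D,-2r-2D]$. The map $I(\bx_0\leq\bx_0+2D)$ is non-zero, and all the other summands of $M$ and $N$ vanish at heights at most $-2r$. Therefore $f_{\bx_0}\neq0$.

Fix $0<\kappa<\min(1,4r+1-D)$. Suppose that $\bx\leq\by$ lie in the support of $I$ and have height at most $-2r+\kappa$. Then $I(\bx\leq\by)$ is an isomorphism. Moreover $J(\bx+D\leq\by+D)$ is injective, since $\by+D$ has height less than $2r+1$. By naturality $f_\bx\neq0$ if and only if $f_\by\neq0$. Hence $f$ is non-zero at every point of the zigzag
$$\bx_0\leq[0,-2r]\leq[\kappa,-2r+\kappa]\geq[2\kappa,-2r]\leq[3\kappa,-2r+\kappa]\geq\cdots.$$
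But $J$ vanishes wherever $\xi\geq4r+1$, which is a contradiction. Thus $d_I(M,N)\geq4r+1$, and Corollary \ref{cor:two} gives equality.
\end{proof}

\begin{Remark}(The Tail Coefficient)
In this example $\eta_{r'}(M)=2(r-r')$ for $1\leq r'\leq r$, so $(4r'+1)+2\eta_{r'}(M)=4r+1$. The upper bound of Corollary \ref{cor:two} is thus attained for all these $r'$ at once. In particular the coefficient $2$ of the tail cannot be lowered either.
\end{Remark}

\begin{Remark}(Finitely Presented Modules)
The constant $4r+1$ remains optimal for paths of finitely presented modules. Fix $D<4r+1$ and an open cube containing the finitely many grades used in the contradiction above. Replace each module of the path by zero outside the cube. This does not increase interleaving distances. It replaces each $\lambda(k,\bx)$ by its minimum with the $\ell^\infty$-distance from $\bx$ to the complement of the cube, so it does not increase landscape distances. The endpoints are still not $D$-interleaved.

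Now sample an $\varepsilon$-chain from the path, and precompose each of its terms with rounding down to $\varepsilon\mathbb{Z}^n$. Each term becomes finitely presented and moves by at most $\varepsilon$ in $d_I$, and pointwise dimensions do not increase. Finitely presented modules form a path metric space under $d_I$ \cite[Corollary 5.1]{Vip20}, so consecutive terms can be joined by paths of such modules of length at most $4\varepsilon$. The resulting path stays within landscape distance $1+O(\varepsilon)$ of its start, and its ends are at interleaving distance at least $D-2\varepsilon$.
\end{Remark}

\subsection{The Optimal Order for Variation}

\begin{ex}
The modules $N_t$ of Proposition \ref{prop:sharp} have pointwise dimension at most $r+1$ and satisfy $d_\lambda(N_s,N_t)\leq\min(2,|s-t|)$. For this path, therefore, $(V_p^\lambda)^p\leq2^{p-1}(4r+1)$. On the other hand $V_p^I\geq d_I(M,N)-d_I(M,N_0)\geq4r$. Hence
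$$V_p^I\ \geq\ \frac{4r}{4r+1}\Big(\frac{4r+1}{2}\Big)^{1-1/p}V_p^\lambda\ \geq\ \frac45\,(r+1)^{1-1/p}\,V_p^\lambda.$$
So for $n\geq2$ the factor in \eqref{eq:var} is optimal up to an absolute constant, for all $p$ and $r$.
\end{ex}

\subsection{Failure of Local Equivalence}

\begin{ex}\label{ex:local}
Let $R_{a,b}$ be the interval module on $[a,b)\times[1,2)$. As observed in \cite{Vip18}, the modules $U=R_{0,10}\oplus R_{4,6}$ and $V=R_{0,6}\oplus R_{4,10}$ have equal landscapes, since their ranks agree on every window. The zero maps form a $\frac12$-interleaving between them. There is no $\frac14$-interleaving, because
$$\beta_U\big((1,\tfrac54),(9,\tfrac74)\big)=1\quad\text{and}\quad\beta_V\big((\tfrac54,\tfrac32),(\tfrac{35}{4},\tfrac32)\big)=0.$$
Let $(U_j,V_j)$ be a copy of this pair scaled by $1/j$, and translated so that different pairs have disjoint supports. Let $M=\bigoplus_jU_j$, and obtain $M^{(j)}$ by replacing $U_j$ with $V_j$. These modules have pointwise dimension two, and the same arguments give
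$$d_\lambda(M,M^{(j)})=0,\qquad\frac1{4j}\leq d_I(M,M^{(j)})\leq\frac1{2j}.$$
Thus no inequality $d_I(M,\cdot)\leq C\,d_\lambda(M,\cdot)$ holds on any neighbourhood of $M$. Nevertheless \eqref{eq:main} holds at $M$, with constant $9$.
\end{ex}

\section{Conclusion}

Two modules with the same landscape may be far apart, but a module of bounded dimension cannot be moved far continuously without its landscape recording the motion on the way. For $n\geq2$ the worst possible loss is exactly $4r+1$ when motion is measured by radius, and is of order $r^{1-1/p}$ when it is measured by $p$-variation. Only the uniform landscape is needed for this, although it sees only the ranks along lines of slope $\mathbf{1}$.

We leave the following questions open:
\begin{enumerate}
\item Our extremal example uses two parameters. What is the optimal constant in \eqref{eq:main} when $n=1$?
\item We have not optimised the constants in Section \ref{Paths}. Can the term $\sqrt{r\delta L}$ in Theorem \ref{thm:path} be replaced by a multiple of $r\delta$?
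\item Is the exponent $1/(d+1)$ in Corollary \ref{cor:sublevel} optimal when the whole family arises from uniformly Lipschitz functions on $X$?
\end{enumerate}

\end{document}
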